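\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amssymb,mathtools}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ta}{\tau_{\mathrm a}}

\title{\LARGE \bf Dwell-time limits for the identification of switched linear systems under feedback switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how the switching strategy limits the identification of a switched linear system from measured states and switches. The switching signal may depend on the past in an arbitrary and unknown way, and no stability is assumed. In state dimension $n\geqslant3$, consistent identification under every such signal with minimum dwell time $\tau$ is shown to be possible if and only if $\tau\geqslant n$. For $\tau\geqslant12n$, the best worst-case error from $m$ samples of a mode is of order $m^{-1/2}+(m\tau)^{-1/3}$. Under an average dwell time $\ta$, it is of order $m^{-1/2}+1/\ta$. For fixed $n$, both rates are tight up to a logarithmic factor. Hence no average dwell time guarantees identifiability: a mode that is driven by full-rank Gaussian noise and is active almost all of the time can be hidden from every estimator, even on an infinite trajectory. For deterministic switching with sufficiently long runs, the terms containing the dwell times disappear.
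\end{abstract}

\section{INTRODUCTION}
Finite-sample guarantees for the least-squares (LS) identification of linear systems \cite{simchowitz18,sarkar19} have been extended to switched systems with a measured switching signal. Most extensions assume that the system is stable and that the switching is an exogenous i.i.d.\ or Markov process \cite{sarkarswitch,sattar,sayedana}. The same holds for the recent nonlinear results in \cite{wang}.

The effect of the switching strategy itself was studied by Shi, Mazhar and De Schutter \cite{shi}. For deterministic switching, they bound the LS error of a mode with $m$ samples by roughly $\sqrt{n\ln(\mathrm{tr}\,\Gamma)/m}$, where $\Gamma$ is the Gramian. For stable switched systems, they then bound $\Gamma$ in terms of the minimum or average dwell time. Since these are upper bounds for one estimator, they do not show whether the dwell time really limits what can be learned. Moreover, dwell-time constraints are often imposed on \emph{feedback} switching laws \cite{lin}, and the loop need not be stable while the data are collected.

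The existing tools do not settle this case. The classical consistency condition for LS \cite{laiwei} can fail when the state grows exponentially. LS is inconsistent even for the single mode $2I$ \cite{nielsen,sarkar19}, and the remedy in \cite{phillips} concerns time-invariant systems. Adaptively chosen regressors of widely varying size are known to create statistical obstructions \cite{laiwei,khamaru,lattimore,chen}, but in those constructions the experimenter sets every regressor exactly. A switching law only chooses among finitely many modes, does so rarely, and cannot prevent fresh noise from entering every regressor. Dwell times also appear as sufficient conditions for noise-free identification and control with unmeasured switches \cite{vidal,rotulo}, where the difficulty is to separate the modes.

This work aims to find the limits that the dwell time imposes on \emph{all} estimators, for arbitrary causal switching and without stability. The contributions are the following:
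\begin{itemize}
\item For $n\geqslant3$, the critical minimum dwell time for consistent identification is exactly $n$ (Theorems~\ref{thm:consistent} and~\ref{thm:impossible}).
\item Under a minimum dwell time $\tau\geqslant12n$, the optimal error is $m^{-1/2}+(m\tau)^{-1/3}$ (Theorems~\ref{thm:min} and~\ref{thm:lower}).
\item Under an average dwell time $\ta$, the optimal error is $m^{-1/2}+1/\ta$, which does not tend to zero (Theorems~\ref{thm:avg} and~\ref{thm:lower}).
\end{itemize}
The two rates are for fixed $n$ and up to a logarithmic factor.

Our estimator combines two known ideas. One is prefiltering based on the Cayley--Hamilton theorem \cite{hazan,simchowitz19}. The other is regressing a Markov field on its neighbors on both sides \cite{besag}, which is related to the forward instruments of \cite{phillips}. The lower bounds use Le Cam's comparison of mixtures and maximal coupling, and they share the use of growing regressors with \cite{laiwei,khamaru,lattimore,chen}.

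\subsection*{Notation}
The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the pseudoinverse by $\dagger$. Inequalities between symmetric matrices refer to the semidefinite order. The standard basis of $\R^n$ is $\iota_1,\dots,\iota_n$. The positive constants $c$ and $C$ may change from line to line and depend only on the noise parameter $\kappa$ below. For $\delta\in(0,1)$, we write $\nu\triangleq n+\ln(1/\delta)$.

\section{Problem formulation}
We study the system
\begin{equation}\label{eq:system}
x_{t+1}=A_{w_t}x_t+e_t,\qquad x_t\in\R^n,\quad w_t\in\{1,\dots,s\},
\end{equation}
with arbitrary modes and an arbitrary initial state. The state is adapted to a filtration $(\mathcal F_t)$, and $e_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. The vectors $e_t$ have a common unknown distribution with $\E(e_te_t^\top)=I$ and $\E\exp(v^\top e_t)\leqslant\exp(\kappa^2\|v\|^2/2)$ for all $v$.

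\begin{defn}
A switching signal is \emph{causal} if $w_t$ is $\mathcal F_t$-measurable. A \emph{run} is a maximal time interval on which $w_t$ is constant. The signal has \emph{minimum dwell time} $\tau$ if every run has at least $\tau$ steps. Mode $i$ has \emph{average dwell time} $\ta\geqslant1$, with chatter bound $N_0$, if for every $m$ its first $m$ active steps lie in at most $N_0+m/\ta$ runs.
\end{defn}

The average dwell time is counted per mode, in the spirit of \cite{zhao}. The corresponding lower bound will also hold when all switches are counted, as in \cite{zhai}.

A causal switching law may have memory, may be randomized, and may have been designed from the true modes. An estimator is a measurable function of the observed pairs $(x_t,w_t)$ and does not know the law. The goal is to estimate $A_i$ from the data up to the $m$-th transition of mode $i$. Error bounds are asserted on the event that these transitions occur.

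Three standard facts will be used.
\begin{enumerate}
\item[(F1)] If $t_1<t_2<\cdots$ are stopping times, then $e_{t_1},e_{t_2},\dots$ are i.i.d.\ (optional skipping). Terms with $t_j=\infty$ are replaced by independent copies.
\item[(F2)] If $g$ has independent centered entries with variance $1$ and variance proxy $\kappa^2$, then $|g^\top Qg-\mathrm{tr}\,Q|\leqslant C(\|Q\|_F\sqrt u+\|Q\|u)$ with probability at least $1-2e^{-u}$ \cite{rudelson}.
\item[(F3)] If $\zeta_1,\dots,\zeta_k\in\R^d$ are independent with covariance $I$ and variance proxy $\kappa^2$, then $\|\sum_j(\zeta_j\zeta_j^\top-I)\|\leqslant C(\sqrt{k(d+u)}+d+u)$ with probability at least $1-2e^{-u}$ \cite[Theorem 5.39]{vershynin}.
\end{enumerate}

\section{Preliminary error bound}
We first obtain a bound that involves the number of interruptions of a mode and no Gramian. Fix a mode, write $A=A_i$, and let $t_1<\dots<t_m$ be stopping times at which it is active. There is a \emph{gap} between $t_j$ and $t_{j+1}$ if $t_{j+1}>t_j+1$. Group the list into triples, and define the stacked vectors
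$$
\bar x_k\triangleq(x_{t_{3k-2}},x_{t_{3k-1}},x_{t_{3k}},x_{t_{3k}+1}),\qquad
\bar e_k\triangleq(e_{t_{3k-2}},e_{t_{3k-1}},e_{t_{3k}}).
$$
Let $q\triangleq2n$. \emph{Window} $k$ consists of the triples $k,\dots,k+q-1$, and it is \emph{intact} if it contains no gap. Let $\mathcal W$ be a deterministic set of $M$ windows. Let $\mathcal W'$ be the random subset of intact ones, and let $K$ be the number of gaps contained in windows of $\mathcal W$.

For a filter $\phi=(\phi_0,\dots,\phi_{q-1})\in\R^q$, put
$$
z_k\triangleq\sum_j\phi_j\bar x_{k+j},\qquad
\epsilon_k\triangleq\sum_j\phi_j\bar e_{k+j},\qquad
\Sigma(\phi)\triangleq\frac1M\sum_{k\in\mathcal W'}z_kz_k^\top .
$$
On an intact window we have $Lz_k=\epsilon_k$, where
$$
L\triangleq\begin{bmatrix}-A&I&0&0\\0&-A&I&0\\0&0&-A&I\end{bmatrix}.
$$
Let $P:\R^{2n}\to\R^{4n}$ map $(\alpha,\beta)$ to $(0,\alpha,\beta,0)$. The positive definite matrix
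$$
J\triangleq P^\top L^\top LP=\begin{bmatrix}I+A^\top A&-A^\top\\-A&I+A^\top A\end{bmatrix}
$$
contains $-A$ as a block. We estimate $J^{-1}$ by the residual covariance of the two middle blocks of $z_k$ after regression on the two outer blocks. This is the Schur complement $S(\phi)$, defined by
\begin{equation}\label{eq:S}
p^\top S(\phi)p=\min\{y^\top\Sigma(\phi)y:\ P^\top y=p\}.
\end{equation}

The filter is selected from the data. With $\gamma_l\triangleq\sum_j\phi_j\phi_{j+l}$, define a norm $\|\phi\|_*\geqslant\|\phi\|$ by
$$
\|\phi\|_*^4\triangleq\frac1{2\pi}\int_0^{2\pi}\Big|\sum_j\phi_je^{\mathrm ij\omega}\Big|^4d\omega=\sum_l\gamma_l^2,
$$
and let $\Phi\triangleq\{\phi:\|\phi\|=1,\ \|\phi\|_*\leqslant2\}$. Choose $\hat\phi\in\Phi$ to maximize
$$
\mu(\phi)\triangleq\max\{\mu\leqslant1:\ S(\phi)\geqslant\mu S(\phi')\text{ for all }\phi'\in\Phi\}.
$$
A maximizer exists because \eqref{eq:S} is upper semicontinuous in $\phi$. It can be chosen measurably because the problem is semialgebraic. The estimate $\hat A_i$ is minus the lower left block of $S(\hat\phi)^\dagger$.

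\begin{thm}\label{thm:pre}
With $K\ln(em/K)\triangleq0$ for $K=0$, let
$$
\varepsilon\triangleq\sqrt{\frac\nu M}+\frac{n\big(\nu+K\ln(em/K)\big)}{M}.
$$
For any causal switching signal, the following holds with probability at least $1-\delta$: if $\varepsilon\leqslant c$, then $\|\hat A_i-A_i\|\leqslant C(1+\|A_i\|)^2\varepsilon$.
\end{thm}
\begin{proof}
For $p\in\R^{2n}$, define $v_p\triangleq LPJ^{-1}p$ and $y_p\triangleq L^\top v_p$. Then $P^\top y_p=p$ and $\|v_p\|^2=p^\top J^{-1}p$.

\emph{Step 1: An upper bound for every filter.} Let
$$
F(v,\phi)\triangleq\frac1M\sum_{k\in\mathcal W}(v^\top\epsilon_k)^2-\|v\|^2\|\phi\|^2 .
$$
Fix $\|v\|\leqslant1$ and $\|\phi\|_*\leqslant1$. The sum is a quadratic form in the independent scalars $v^\top\bar e_k$. Its matrix is $T^\top T$, where the $M$ rows of $T$ are distinct shifts of $\phi$. We have $\|T^\top T\|_F^2=\|TT^\top\|_F^2\leqslant M\sum_l\gamma_l^2\leqslant M$ and $\|T\|^2\leqslant(\sum_j|\phi_j|)^2\leqslant q$.

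The unit ball of any $d$-dimensional normed space has a $1/8$-net with at most $17^d$ points. By polarization, the largest modulus of a quadratic form on the ball is at most twice that on the net. Apply this to $v$ and to $\phi$, and use (F2) with $u=C\nu$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:F}
|F(v,\phi)|\leqslant C\varepsilon\|v\|^2\|\phi\|_*^2\quad\text{for all }v,\phi .
\end{equation}
Taking $y=y_p$ in \eqref{eq:S} and using $\mathcal W'\subseteq\mathcal W$ gives
\begin{equation}\label{eq:Sup}
S(\phi)\leqslant(1+C\varepsilon)J^{-1}\quad\text{for all }\phi\in\Phi .
\end{equation}

\emph{Step 2: A filter that removes the state.} By the Cayley--Hamilton theorem, the filters with $\sum_j\phi_jA^{3j}=0$ form a subspace of dimension at least $n$. For a standard Gaussian vector $\phi$ in this subspace, $\E|\sum_j\phi_je^{\mathrm ij\omega}|^2\leqslant q$. Hence $\E\|\phi\|_*^4\leqslant3q^2\leqslant12\,\E\|\phi\|^4$, and the subspace contains some $\phi^\star\in\Phi$. We use this deterministic filter in Steps 2 and 3.

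Let $E_k$ be the stacked noise of window $k$. On an intact window the initial state cancels, so $z_k=\Psi E_k$ for a fixed matrix $\Psi$. The identity $L\Psi E_k=\epsilon_k$ holds for every value of $E_k$. Moreover,
\begin{equation}\label{eq:moment}
\E(\Psi E_k\epsilon_k^\top)LP=P .
\end{equation}
Indeed, the left side applied to $p$ is $\Psi$ applied to the noise sequence $(\phi^\star_jLPp)_j$. This sequence generates the path whose $j$-th group of four states is $\phi_j^\star Pp$. Filtering that path gives $\sum_j(\phi_j^\star)^2Pp=Pp$.

\emph{Step 3: A lower bound for $\phi^\star$.} Let the rows of $U$ be an orthonormal basis of the row space of $\Psi$, and let $\zeta_k\triangleq UE_k$. These vectors have dimension at most $4n$, covariance $I$ and variance proxy $\kappa^2$. Split $\mathcal W$ into $q$ classes according to $k$ modulo $q$. The windows of one class are disjoint. Thus their vectors $\zeta_k$ are independent, and at most $K$ of them are not intact.

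Apply (F3) to each class with $u=C\nu$. Apply it also to each subset of a class of size $b\geqslant1$, with $u=C\nu+2b\ln(em/b)$. By a union bound, with probability at least $1-\delta/2$,
$$
\Big\|\sum_{k\in\mathcal W}(\zeta_k\zeta_k^\top-I)\Big\|\leqslant C(\sqrt{qM\nu}+q\nu),\qquad
\Big\|\sum_{k\in\mathcal W\setminus\mathcal W'}\zeta_k\zeta_k^\top\Big\|\leqslant CM\varepsilon .
$$
For $\varepsilon\leqslant c$, the matrix $\Xi\triangleq M^{-1}\sum_{\mathcal W'}\zeta_k\zeta_k^\top$ therefore satisfies $\|\Xi-I\|\leqslant C\sqrt\varepsilon\leqslant1/2$.

Put $a\triangleq U\Psi^\top y_p$. Then $a^\top\zeta_k=v_p^\top\epsilon_k$ and $\|a\|=\|v_p\|$. By \eqref{eq:F} and the second bound above, $a^\top\Xi a\geqslant(1-C\varepsilon)\|a\|^2$. If $P^\top y=p$, then \eqref{eq:moment} gives $a^\top U\Psi^\top y=y^\top PJ^{-1}p=\|a\|^2$. So $U\Psi^\top y=a+h$ with $h\perp a$, and
$$
y^\top\Sigma(\phi^\star)y=(a+h)^\top\Xi(a+h)\geqslant(1-C\varepsilon)\|a\|^2-C\sqrt\varepsilon\|a\|\|h\|+\tfrac12\|h\|^2 .
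$$
Minimizing over $\|h\|$ shows that $S(\phi^\star)\geqslant(1-C\varepsilon)J^{-1}$.

\emph{Step 4: Conclusion.} Together with \eqref{eq:Sup}, this gives $\mu(\hat\phi)\geqslant\mu(\phi^\star)\geqslant1-C\varepsilon$. Consequently, $S(\hat\phi)$ lies between $(1-C\varepsilon)J^{-1}$ and $(1+C\varepsilon)J^{-1}$. Hence $\|S(\hat\phi)^{-1}-J\|\leqslant C\varepsilon\|J\|\leqslant C\varepsilon(1+\|A\|)^2$.
\end{proof}

\begin{rem}
The search for $\hat\phi$ is not convex, but it has a convex substitute. The matrix $\Sigma$ is linear in $W=\phi\phi^\top$. Maximize $\ln\det S$ subject to $PSP^\top\leqslant\Sigma(W)$, $W\geqslant0$ and $\mathrm{tr}\,W=1$. Since $\|\phi\|_*^4\leqslant q$ for unit vectors, \eqref{eq:F} bounds the eigenvalues of $J^{1/2}SJ^{1/2}$ by $1+C\sqrt n\,\varepsilon$. At the optimum, their product is at least $(1-C\varepsilon)^{2n}$ by Step 3. Thus Theorem~\ref{thm:pre} holds for this estimator with $n^{3/2}\varepsilon$ in place of $\varepsilon$. \hfill$\blacksquare$
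\end{rem}

\section{Identification with a minimum dwell time}
\subsection{Error bound}
The switching law cannot react during the first $\tau$ steps of a run. Afterwards it may end the run depending on the noise, which biases the remaining data. The next result balances these two parts of the runs.

\begin{thm}\label{thm:min}
Let the switching be causal with minimum dwell time $\tau\geqslant12n$. Define
$$
\beta\triangleq\Big(\frac{n\nu\ln(em)}{m\tau}\Big)^{1/3},\qquad \varepsilon_\star\triangleq\sqrt{\frac\nu m}+\beta ,
$$
and suppose that $n\varepsilon_\star^2\leqslant c$. Then an estimator based on the first $m$ transitions of mode $i$ satisfies, with probability at least $1-\delta$,
$$
\|\hat A_i-A_i\|\leqslant C(1+\|A_i\|)^2(\varepsilon_\star+n\varepsilon_\star^2).
$$
\end{thm}
\begin{proof}
Let $K_\star\triangleq\ceil{\nu/(\tau\beta^2)}$. We apply Theorem~\ref{thm:pre} to two lists, each with $\delta/2$.

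The first list consists of the first $m$ active steps, with all windows. The hypothesis gives $m\geqslant12n$, so $M\geqslant m/6$. We use this estimate if the $m$ steps lie in at most $K_\star$ runs. Then $K\leqslant K_\star-1$, and $nK\ln(em)/m\leqslant\beta$.

The second list consists of the first $3\floor{\tau/3}$ steps of each of the first $K_\star$ runs. These are stopping times, and the mode is active at them by the dwell-time constraint. Let $\mathcal W$ contain the windows that lie within one run. This set is deterministic, $K=0$, and $M\geqslant K_\star\tau/6$, so that $\nu/M\leqslant6\beta^2$. We use this estimate in the remaining case, in which its data have been observed.

In both cases, $\varepsilon\leqslant C(\varepsilon_\star+n\varepsilon_\star^2)$.
\end{proof}

The bound does not involve the other modes, their number, or the size of the state. Theorem~\ref{thm:lower} will show that the cube root is unavoidable.

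\subsection{A dwell time of $n$ is sufficient}
Short runs contain no intact window, so another principle is needed: at most one matrix can leave white residuals. Consider a sequence of paths $(x^{(l)}_0,\dots,x^{(l)}_n)$, $l\geqslant1$. Write $\xi_l\triangleq x_0^{(l)}$ and $V_k\triangleq k+\sum_{l\leqslant k}\|\xi_l\|^2$. Let $r_l(B)\in\R^{n^2}$ stack the residuals $x^{(l)}_{j+1}-Bx^{(l)}_j$, $0\leqslant j<n$. For $N\leqslant\infty$, define
$$
\Lambda_N(B)\triangleq\|B\|+\sup_{k\leqslant N}\Big\{k^{-2/3}\Big\|\sum_{l\leqslant k}\big(r_l(B)r_l(B)^\top-I\big)\Big\|+V_k^{-2/3}\Big\|\sum_{l\leqslant k}r_l(B)\xi_l^\top\Big\|\Big\}.
$$
The following lemma is deterministic.

\begin{lem}\label{lem:rigid}
If $n\geqslant3$ and both $\Lambda_\infty(A)$ and $\Lambda_\infty(B)$ are finite, then $A=B$.
\end{lem}
\begin{proof}
Suppose that $D\triangleq B-A\neq0$. For every path,
\begin{equation}\label{eq:res}
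r(B)=Hr(A)-O\xi .
\end{equation}
Here $O$ stacks $D,DA,\dots,DA^{n-1}$. The matrix $H$ is block lower triangular, with identity diagonal blocks and blocks $-DA^{j-k-1}$ for $j>k$. The empirical covariances of $r_l(A)$ and $r_l(B)$ both tend to $I$. Let $\rho\triangleq\mathrm{rank}\,O$.

Suppose first that $\rho=n$. Then $\xi_l=O^\dagger(Hr_l(A)-r_l(B))$, so $V_k=\bO(k)$. The last term of $\Lambda_\infty$ shows that the empirical correlations of both residuals with $\xi_l$ tend to zero. Hence $k^{-1}\sum_{l\leqslant k}\xi_l\xi_l^\top\to0$, and \eqref{eq:res} yields $HH^\top=I$. This forces $H=I$ and $D=0$, a contradiction.

Now let $\rho<n$. On the space of all paths, consider the quadratic form
$$
Q\triangleq\|r(B)\|^2-\|r(A)\|^2=\sum_{j=0}^{n-1}\big[x_j^\top(B^\top B-A^\top A)x_j-2x_{j+1}^\top Dx_j\big].
$$
The pairs $(r(B),r(A))$ fill a subspace $\mathcal V$ of dimension $n^2+\rho$. With respect to the nondegenerate form $(f,g)\mapsto\|f\|^2-\|g\|^2$, its orthogonal complement is $\mathcal V^\perp=\{(y,H^\top y):O^\top y=0\}$, of dimension $n^2-\rho$. If $O^\top y=0$, taking empirical variances in \eqref{eq:res} gives $\|y\|=\|H^\top y\|$. So the form vanishes on $\mathcal V^\perp$, which implies $\mathcal V^\perp\subseteq\mathcal V^{\perp\perp}=\mathcal V$. Therefore
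$$
\mathrm{rank}\,Q=\dim\mathcal V-\dim\mathcal V^\perp=2\rho<2n .
$$

The block rows $1,\dots,n$ and block columns $0,\dots,n-1$ of the matrix of $Q$ form a block triangular matrix with diagonal blocks $-D$. Thus $\mathrm{rank}\,Q\geqslant n\,\mathrm{rank}\,D$, and $D=ud^\top$ has rank one. With $a\triangleq2A^\top u+\|u\|^2d$,
$$
Q=\sum_{j=0}^{n-1}(d^\top x_j)(a^\top x_j-2u^\top x_{j+1}).
$$
These $2n$ linear forms are dependent, since otherwise $Q$ would have rank $2n$. A dependence is a polynomial identity $\alpha(z)d+\beta(z)(a-2zu)=0$ with scalar polynomials $\alpha$ and $\beta\neq0$. Projecting onto $d^\perp$ shows that $u$ and $a$ are multiples of $d$. Then $A^\top d$ is a multiple of $d$, so $\rho=1$. This gives $n\leqslant\mathrm{rank}\,Q=2$, a contradiction.
\end{proof}

\begin{thm}\label{thm:consistent}
Let $n\geqslant3$. There is a sequence of estimators with the following property. For every system \eqref{eq:system} and every causal signal with minimum dwell time $n$, it converges almost surely to $A_i$ on the event that mode $i$ is active infinitely often.
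\end{thm}
\begin{proof}
Let path $l$ consist of the first $n$ transitions of the $l$-th run of mode $i$. By (F1), the vectors $r_l(A_i)$ are i.i.d., and each is independent of the past at the start of its run. Since $\sum_l\|\xi_l\|^2V_l^{-4/3}\leqslant4$, the martingales
$$
\sum_l l^{-2/3}\big(r_l(A_i)r_l(A_i)^\top-I\big),\qquad \sum_lV_l^{-2/3}r_l(A_i)\xi_l^\top
$$
are bounded in $L^2$. By Kronecker's lemma, $\Lambda_\infty(A_i)<\infty$ almost surely when there are infinitely many runs.

Let $B_N$ be a measurable minimizer of the continuous coercive function $\Lambda_N$. For $k\leqslant N$, we have $\Lambda_k(B_N)\leqslant\Lambda_\infty(A_i)$. Thus $(B_N)$ is bounded, and each limit point has finite $\Lambda_\infty$. Lemma~\ref{lem:rigid} gives $B_N\to A_i$.

Suppose that the $m$ transitions observed so far lie in $N$ runs. If $N>\sqrt m$, output $B_{N-1}$. Otherwise, output the estimate of Theorem~\ref{thm:pre} with all windows. That theorem with $\delta=m^{-2}$ and the Borel--Cantelli lemma show that the error also tends to zero along the values of $m$ of this second kind.
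\end{proof}

\subsection{A dwell time of $n-1$ is not sufficient}
The $n-1$ regressors of a run lie in a hyperplane, whatever the noise is. We let the law start each run almost in the hyperplane of the previous one, at a much larger scale. The noise then hardly moves the hyperplane, and one direction receives only a bounded total excitation.

\begin{thm}\label{thm:impossible}
Let $n\geqslant2$ and $e_t\sim\Nor(0,I)$. For every estimator, even one that uses the whole infinite trajectory, there exist modes with $\|A_1\|<1$ and $A_2=0$, and a causal signal with minimum dwell time $n-1$, such that mode $1$ is active infinitely often and
$$
\Prob\big(\|\hat A_1-A_1\|\geqslant1/40\big)\geqslant1/3 .
$$
\end{thm}
\begin{proof}
\emph{Step 1: The system.} Let $Z\iota_j=\iota_{j+1}$ for $j<n$ and $Z\iota_n=0$. Take $x_0=0$ and $A_1=A(\theta)\triangleq Z/2+\iota_1\theta^\top$. Draw $\theta$ uniformly from the box $\Theta$ given by $|\theta_n|\leqslant1/4$ and $|\theta_j|\leqslant1/(4\sqrt n)$ for $j<n$. Then $\|A_1\|^2\leqslant3/8$.

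For a vector $d$ with last entry $1$, let $O(d,\theta)$ have the rows $d^\top A(\theta)^j$, $0\leqslant j\leqslant n-2$, followed by $\iota_1^\top$. Replacing $\theta$ by $\theta+\sigma d$ adds to each row a combination of earlier rows, so
\begin{equation}\label{eq:det}
\det O(d,\theta+\sigma d)=\det O(d,\theta)\quad\text{for all }\sigma\in\R .
\end{equation}
Put $\mathcal K(\xi,\theta)\triangleq[\xi,A(\theta)\xi,\dots,A(\theta)^{n-2}\xi]$. The equation $O(d,\theta)\xi=(g,1)$ says that $d^\top\mathcal K(\xi,\theta)=g^\top$ and $\iota_1^\top\xi=1$.

For $d=\iota_n$, the rows of $O$ are $2^{-j}\iota_{n-j}^\top$ and $\iota_1^\top$. If also $g=0$, then $\xi=\iota_1$, and the first $n-1$ rows of $\mathcal K$ form a triangular matrix with diagonal entries $2^{-j}$. By compactness, there is a $\rho\in(0,1)$ such that $O$ and this top block of $\mathcal K$ have uniformly bounded inverses when $\|d-\iota_n\|\leqslant\rho$, $\|g\|\leqslant\rho$ and $\|\theta\|\leqslant1$.

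\emph{Step 2: The law.} For a large $\lambda$, let $\eta_k\triangleq\lambda^{-(2k-1)^2}$ and $R_k\triangleq\lambda^{4k^2}$. Set $d_0\triangleq\iota_n$. In stage $k\geqslant1$, the law draws an independent $g_k\sim\Nor(0,I_{n-1})$ and solves $O(d_{k-1},\theta)\xi_k=(\eta_kg_k,1)$. It applies mode $2$ for at least $n-1$ steps and until $\|x_t-R_k\xi_k\|\leqslant1$, which happens almost surely. It then applies mode $1$ for $n-1$ steps.

Let the columns of $X_k$ be the $n-1$ regressors of this run. Let $d_k$ be the vector with last entry $1$ and $d_k^\top X_k=0$, provided that it exists, is unique and is within $\rho$ of $\iota_n$. Otherwise, set $d_k\triangleq\iota_n$.

\emph{Step 3: The hyperplanes converge.} Here the constants in $\bO(\cdot)$ depend only on $n$. There is an event $\mathcal G$ of probability at least $0.99$ on which, for every $k$, the vector $g_k$ and the noises of the $k$-th run of mode $1$ are $\bO(k)$. Write $\mathcal K_k\triangleq\mathcal K(\xi_k,\theta)$. On $\mathcal G$,
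$$
X_k/R_k=\mathcal K_k+\bO(k/R_k),\qquad d_{k-1}^\top X_k/R_k=\bO(k\eta_k).
$$
For large $\lambda$, the top block of $X_k/R_k$ has a bounded inverse. By induction, $d_k-d_{k-1}=\bO(k\eta_k)$, and the alternative $d_k=\iota_n$ is never invoked. Fix a number $N$ of stages and put $d\triangleq d_N$. For $k\leqslant N$, it follows that
\begin{equation}\label{eq:plane}
d-d_{k-1}=\bO(k\eta_k),\qquad d^\top X_k=(d-d_k)^\top X_k=\bO(kR_k\eta_{k+1}),\qquad d^\top\mathcal K_k=\bO(k/R_k).
\end{equation}

\emph{Step 4: The likelihood.} Reveal $\xi_1,\dots,\xi_N$ to the estimator, together with the trajectory of the first $N$ stages. All $d_k$ are functions of this record. Up to a factor independent of $\theta$, its density is
$$
\prod_{k\leqslant N}|\det O(d_{k-1},\theta)|\exp\Big(-\frac{\|d_{k-1}^\top\mathcal K(\xi_k,\theta)\|^2}{2\eta_k^2}\Big)\prod_{t:\,w_t=1}\exp\Big(-\frac{\|x_{t+1}-A(\theta)x_t\|^2}2\Big).
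$$
Keep the record fixed and replace $\theta$ by $\theta'\triangleq\theta+d/20$. On $\mathcal G$, the three types of factors of stage $k$ change as follows.
\begin{itemize}
\item By \eqref{eq:det} and \eqref{eq:plane}, the log-determinant changes by $\bO(k\eta_k)$.
\item Telescoping $A(\theta')^j-A(\theta)^j$ gives $\mathcal K(\xi_k,\theta')-\mathcal K_k=\bO(\|d^\top\mathcal K_k\|)$. So the first exponent changes by $\bO(k^2/(R_k\eta_k))=\bO(k^2\lambda^{1-4k})$.
\item The residuals change by $\bO(\|d^\top X_k\|)$. So the second exponent changes by $\bO(k^2R_k\eta_{k+1})=\bO(k^2\lambda^{-1-4k})$.
\end{itemize}
The sum over $k$ is $\bO(1/\lambda)$, uniformly in $N$. For large $\lambda$, the density at $\theta'$ is thus at least $0.99$ times the density at $\theta$.

\emph{Step 5: Conclusion.} On $\mathcal G$, we have $\theta'\in\Theta$ unless $\theta_n>1/5$ or another coordinate is within $\bO(1/\lambda)$ of the boundary. Hence $\mathcal G'\triangleq\mathcal G\cap\{\theta'\in\Theta\}$ has probability at least $0.88$.

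Let $\mathcal E$ be the event that an estimator based on the record has error less than $1/40$. For a fixed record, $\theta\mapsto\theta'$ is a translation. It maps $\mathcal E$ into its complement, because $\|A(\theta')-A(\theta)\|\geqslant1/20$. Therefore
$$
1-\Prob(\mathcal E)\geqslant0.99\,\Prob(\mathcal E\cap\mathcal G')\geqslant0.99\,(\Prob(\mathcal E)-0.12),
$$
and $1-\Prob(\mathcal E)\geqslant0.4$ for every $N$. An estimator using the infinite trajectory is a limit in probability of estimators using finitely many stages, so it obeys the same bound. The claim then holds for some $\theta\in\Theta$.
\end{proof}

The bound was proved on average over one fixed prior. By dominated convergence, it excludes even convergence in probability for all systems. The critical dwell time is therefore $n$ for every $n\geqslant3$. The counterexample is stable under arbitrary switching, but it visits mode $1$ very rarely. In the counterexamples of the next section, mode $1$ takes up a large share of the time.

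\section{Average dwell time and optimality of the bounds}
With an average dwell time, no part of a run is protected from the switching law. Feedback and deterministic switching then lead to different bounds.

\begin{thm}\label{thm:avg}
Let mode $i$ have average dwell time $\ta$ under a causal signal, and define
$$
\varepsilon_{\mathrm a}\triangleq\sqrt{\frac\nu m}+\frac{n\nu}m+\frac{nN_0\ln(em)}m+\frac{n\ln(e\ta)}{\ta}.
$$
If $\varepsilon_{\mathrm a}\leqslant c$, there is an estimator with $\|\hat A_i-A_i\|\leqslant C(1+\|A_i\|)^2\varepsilon_{\mathrm a}$ with probability at least $1-\delta$. If the signal is deterministic, $\ta\geqslant24n$ and $m\geqslant24nN_0$, then the last two terms of $\varepsilon_{\mathrm a}$ can be dropped.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:pre} to the first $m$ active steps with all windows. Since $K\leqslant N_0+m/\ta$, we have $K\ln(em/K)\leqslant N_0\ln(em)+(m/\ta)\ln(e\ta)$. For a deterministic signal, take $\mathcal W$ to be the set of intact windows, so that $K=0$. There are at most $m/(12n)$ runs, and each gap lies in at most $2n$ windows. Hence $M\geqslant m/6$.
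\end{proof}

For deterministic signals, the leading term $\sqrt{\nu/m}$ matches the lower bound for a single stable mode \cite{simchowitz18}. Thus, with long runs and enough samples, the growth of the bound in \cite{shi} with the length of the unstable phases can be avoided. Under feedback, in contrast, the dwell-time terms are real.

\begin{thm}\label{thm:lower}
Let $n\geqslant3$ and $e_t\sim\Nor(0,I)$. There are absolute constants $c$, $C$ and $N_0$ such that the following holds for systems with five modes of norm at most $3$, even if modes $2$ to $5$ are known.
\begin{enumerate}
\item[(i)] Let $m\geqslant\tau^2$. For every estimator using the data up to the $m$-th transition of mode $1$, there are a system and a causal signal with minimum dwell time $\tau$ such that
$$
\Prob\big(\|\hat A_1-A_1\|\geqslant c(m\tau)^{-1/3}\big)\geqslant1/3 .
$$
The signal spends at most $m$ steps outside mode $1$.
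\item[(ii)] Let $\ta\geqslant1$. For every estimator using the whole infinite trajectory, there are a system and a causal signal such that
$$
\Prob\big(\|\hat A_1-A_1\|\geqslant c/\ta\big)\geqslant1/3 .
$$
At all times, the total number of switches so far is at most $N_0+j/\ta$, where $j$ is the number of steps spent in mode $1$. The long-run fraction of time outside mode $1$ is at most $C\ln(e\ta)/\ta$.
\end{enumerate}
\end{thm}

In the construction, one entry $z$ of $A_1$ multiplies a coordinate that doubles at every step. The resulting product therefore stays uncertain, however much data has been collected. By occasionally ending a run, the law shifts the conditional distribution of $z$ just enough to mask another entry.

\begin{proof}
Let $c_1$ be a small absolute constant. In (i), put $\eta\triangleq c_1(m\tau)^{-1/3}$. In (ii), put $\eta\triangleq c_1/\ta$ and $\tau\triangleq1$. In both cases $\eta\tau\leqslant c_1$. With $\ell\triangleq\max\{\tau,\ceil{\log_2(1/\eta)}\}$, the product $\eta\ell$ is as small as we wish. The constants $C$ in Steps 1 to 5 do not depend on $c_1$.

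\emph{Step 1: The system.} Call the first three coordinates $(r,u,y)$. All modes map the other coordinates to zero. With $g\triangleq2^{-\ell}/\eta\leqslant1$, the modes map $(r,u,y)$ to
$$
A_1:(2r,\,2u,\,zr+b\eta u),\quad A_2:(2^{1/\ell}r,\,2^{1/\ell}u,\,0),\quad A_3:(r,u,0),\quad A_{4},A_5:(r,\,u\pm gy,\,2y).
$$
Here $b\in\{0,1\}$ is the hypothesis to be hidden. For a large $R$, let $x_0=R\iota_1$ and draw $z\sim\Nor(0,R^{-2})$. All norms are at most $3$ when $|z|\leqslant2$. A \emph{segment} consists of $\ell$ steps of one of the modes $2$ to $5$.

\emph{Step 2: The law.} The law knows $(b,z)$. It maintains three numbers $(\mu_0,\mu_1,v)$, initially $(0,0,R^{-2})$. The \emph{record} is their history together with the trajectory. The following invariant will be preserved:
\begin{equation}\label{eq:inv}
\text{under hypothesis $b$, given the record, }z\sim\Nor(\mu_b,v).
\end{equation}
Define the predictions $p_0\triangleq\mu_0r$ and $p_1\triangleq\mu_1r+\eta u$. With $\Delta\triangleq\mu_1-\mu_0$, their \emph{offset} is $o\triangleq p_1-p_0=\Delta r+\eta u$.

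A \emph{trial} takes no time and requires $vr^2\geqslant1$. The law generates a measurement of $z$ with independent Gaussian error and updates $(\mu_b,v)$ by Bayes' rule. The error variance is chosen so that $vr^2$ decreases by $1/2$. Given the record, the new prediction $p_b'$ is then $\Nor(p_b,1/2)$. The other prediction, and with it $\mu_{1-b}$, is reset in one of two ways.
\begin{itemize}
\item In a \emph{free} trial, $p_{1-b}'$ is drawn from its conditional distribution given $p_b'$ under a fixed maximal coupling of $\Nor(p_0,1/2)$ and $\Nor(p_1,1/2)$.
\item In a \emph{forced} trial, $p'_{1-b}\triangleq p_b'$.
\end{itemize}
Neither rule uses $z$ again, so \eqref{eq:inv} is preserved. The trial \emph{succeeds} if $p_0'=p_1'$. The first trial is at time $0$ and succeeds, since $o=0$.

After a success, mode $1$ is applied for one step. Given the record, the next value $y_+$ is $\Nor(p'_0,1+vr^2)$ under both hypotheses. The law adds the Bayes correction $vr(y_+-p_0')/(1+vr^2)$ to both $\mu_0$ and $\mu_1$, and divides $v$ by $1+vr^2$. This preserves \eqref{eq:inv} and $\Delta$. Since the offset was zero, its new value is $\Nor(0,\Delta^2+\eta^2)$. The next trial follows at once. It is forced if the current run has fewer than $\tau$ steps, and free otherwise.

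After a failure, the law makes \emph{pushes} until $|o|\leqslant o_\star$, for an absolute constant $o_\star$. It then applies one segment of mode $2$ and makes a free trial. A push starts with a segment of mode $3$, which leaves a fresh value $y\sim\Nor(0,1)$. It continues with a segment of mode $4$ or $5$, chosen so that $\pm y$ opposes the offset at the start of the push. Modes $2$ to $5$ reveal nothing about $z$.

The noise-free gain of $r$ between consecutive trials is exactly $2$. Number the trials from $k=0$. The law \emph{aborts} if $|2^{-k}r-R|>R/20$ just before trial $k$, or if $|\Delta|>\eta$ just after a trial. It then stays in mode $1$ forever, and the record ends.

Before an abort, $r^2$ grows by a factor of at least $4(19/21)^2>3$ between trials. A trial and a Bayes correction take $vr^2\geqslant1$ to a value of at least $1/3$. So $vr^2\geqslant1$ holds at every trial, and the law is well defined. It is causal and has minimum dwell time $\tau$.

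\emph{Step 3: Failures are rare and quickly repaired.} Let $\varphi_0$ and $\varphi_1$ be the two densities coupled in a free trial. On failure, each new prediction has a sub-probability density bounded by $|\varphi_0-\varphi_1|$. Writing this difference as the integral of a derivative shows that the new offset $o'$ satisfies
\begin{equation}\label{eq:fail}
\E\big[(1+o'^2)\mathbf 1_{\mathrm{failure}}\mid\text{record}\big]\leqslant C|o|(1+o^2).
\end{equation}

A push changes $o$ to $o-\mathrm{sgn}(o)(1-2^{-\ell})|y|+\omega$. Given $y$, the term $\omega$ is centered Gaussian with variance at most $1/3+4\ell\eta^2\leqslant1$. Since $\E|y|/2>1/4$, we can choose $o_\star$ so that a push from $|o|>o_\star$ lowers $|o|$ by at least $1/4$ on average. The number $T$ of pushes after a failure thus satisfies $T/4\leqslant|o'|+\mathcal M_T$, where the martingale $\mathcal M$ has increments of conditional variance at most $2$. Optional stopping at truncations of $T$ gives $\E T\leqslant4|o'|$ and $\E T^2\leqslant C(1+o'^2)$.

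After the segment of mode $2$, the offset is conditionally Gaussian, with mean at most $2o_\star$ in modulus and variance at most $8\ell\eta^2\leqslant1$. The next trial therefore succeeds with probability at least an absolute constant $c_0>0$, and the expectation of the right side of \eqref{eq:fail} is at most $C$. So the number of segments in the $k$-th round of repair, $k\geqslant2$, has second moment at most $C(1-c_0)^{k-2}$. By Minkowski's inequality, the total number of segments until the next success or abort has second moment at most $C(1+o'^2)$.

Let $Y_j$ be the number of segments between the $j$-th and $(j+1)$-th steps of mode $1$. Let $\E_j$ denote expectation given the record just before the $j$-th step. After that step, the offset is centered Gaussian with variance at most $2\eta^2$. Hence \eqref{eq:fail} gives
\begin{equation}\label{eq:Y}
\E_jY_j\leqslant\E_jY_j^2\leqslant C\eta .
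\end{equation}

\emph{Step 4: Aborts are unlikely.} By Step 3, the expected time between consecutive trials is at most $C\ell$, and $\E|o'-o|\leqslant C$ at each trial. Divide $r_t$ by its accumulated noise-free gain, and stop at the abort. The result is a martingale with mean $R$ and variance at most $\sum_k4^{-k}C\ell$. By Doob's inequality, an abort of the first kind has probability at most $C\ell/R^2$.

Trial $k$ changes $\Delta$ by $(o'-o)/r$, where $|r|\geqslant2^{k-1}R$. So an abort of the second kind has probability at most $C/(\eta R)$. Choose $R$ so large that an abort and the event $|z|>2$ each have probability at most $0.01$.

\emph{Step 5: The hypotheses are indistinguishable.} By \eqref{eq:inv}, every increment of the record has the same conditional distribution under both hypotheses, except at forced trials. In (ii) there are no forced trials, so the two infinite records have \emph{the same} distribution.

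In (i), a forced trial contributes $o^2$ to the Kullback--Leibler divergence. Whether it will be forced is known before the preceding step of mode $1$, and the conditional mean of $o^2$ is then at most $2\eta^2$. By \eqref{eq:Y}, the first $m$ steps of mode $1$ lie in at most $1+C\eta m$ runs on average. The total divergence is therefore at most
$$
2\eta^2\tau(1+C\eta m)\leqslant2c_1^2+Cc_1^3 .
$$
By Pinsker's inequality, the two records are within $0.01$ in total variation.

\emph{Step 6: The switching constraints.} In (i), by \eqref{eq:Y}, the time spent outside mode $1$ before its $m$-th step has mean at most $C\eta\ell m\leqslant m/100$. Let the law also abort before any segment that would bring its total time outside mode $1$ above $m$. This alters the data used by the estimator with probability at most $0.01$.

In (ii), we use the H\'ajek--R\'enyi--Chow inequality \cite{chow}. It states that a martingale starting at zero, with increments of variance at most $\sigma^2$, crosses a positive increasing boundary $(a_k)$ with probability at most $\sum_k\sigma^2/a_k^2$. Apply it to $\sum_{j\leqslant k}(Y_j-\E_jY_j)$ with $a_k=a+\eta k$. By \eqref{eq:Y}, with probability at least $1-C/a$,
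$$
2\sum_{j\leqslant k}Y_j\leqslant2a+C\eta k\leqslant N_0+k/\ta\quad\text{for all }k,
$$
where $N_0\triangleq2a$. Choose $a\geqslant1$ so that $C/a\leqslant0.01$. Let the law also abort before any segment that would bring the left side above $N_0+k/\ta$. The number of switches is at most twice the number of segments, and $\ell=\bO(\ln(e\ta))$. So the constraints in (ii) hold surely.

\emph{Step 7: Conclusion.} In both cases, the distributions of the data under $b=0$ and $b=1$ are within $0.1$ in total variation. The $(3,2)$ entry of $A_1$ equals $b\eta$. Under one of the hypotheses, the error is therefore at least $\eta/2$ with probability at least $0.45$. Conditioning on a suitable $z\in[-2,2]$ completes the proof.
\end{proof}

The upper and lower bounds can now be combined.

\begin{coro}
Fix $n\geqslant3$, standard Gaussian noise, and five modes of norm at most $3$. Let $\mathcal R$ be the infimum of the error bounds for a mode with $m$ samples that an estimator can guarantee with probability $3/4$, uniformly over the systems, the initial states and the causal signals of a class. With $C_n$ depending only on $n$, the following holds.
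\begin{itemize}
\item For minimum dwell time $\tau\geqslant12n$,
$$
c\big(m^{-1/2}+(m\tau)^{-1/3}\big)\leqslant\mathcal R\leqslant C_n\Big(m^{-1/2}+\Big(\frac{\ln(em)}{m\tau}\Big)^{1/3}\Big).
$$
\item For average dwell time $\ta$, with $N_0$ from Theorem~\ref{thm:lower},
$$
c\big(m^{-1/2}+1/\ta\big)\leqslant\mathcal R\leqslant C_n\Big(m^{-1/2}+\frac{\ln(e\ta)}{\ta}\Big).
$$
\end{itemize}
\end{coro}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:min} and~\ref{thm:avg}. When their smallness conditions fail, the estimate $0$ suffices. For the term $m^{-1/2}$ in the lower bounds, take a constant signal and $x_0=0$, and compare the modes $0$ and $c\,m^{-1/2}\iota_1\iota_1^\top$. Their Kullback--Leibler divergence is at most $c^2/2$. The other terms follow from Theorem~\ref{thm:lower}, noting that $(m\tau)^{-1/3}\leqslant m^{-1/2}$ when $m<\tau^2$.
\end{proof}

Up to logarithms, the rate $m^{-1/2}$ thus survives arbitrary feedback switching exactly when the dwell time, minimum or average, is at least of order $\sqrt m$.

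\section{CONCLUSIONS}
Under feedback switching, the dwell time limits every identification method. For $n\geqslant3$, a minimum dwell time of $n$ is necessary and sufficient for consistency. A fixed minimum dwell time of at least $12n$ yields a cube-root rate, and an average dwell time leaves an error of order $1/\ta$ that no amount of data removes. For experiment design, this means that committing to the run lengths in advance is worth more than making the runs long on average.

The results assume a known noise covariance. The lower bounds use randomized laws with memory that are tuned to the true mode, and they make no claim about memoryless state-space partitions. Open problems include the logarithmic gaps, the dependence of the dwell-time terms on $n$, and the rates for $n\leqslant\tau<12n$. It is also open whether the critical dwell time remains $n$ for modes that are active a positive fraction of the time.

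\begin{thebibliography}{99}
\bibitem{simchowitz18} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conference on Learning Theory}, 2018, pp. 439--473.
\bibitem{sarkar19} T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{International Conference on Machine Learning}, 2019, pp. 5610--5618.
\bibitem{sarkarswitch} T.~Sarkar, A.~Rakhlin, and M.~Dahleh, ``Nonparametric system identification of stochastic switched linear systems,'' in \emph{IEEE Conference on Decision and Control}, 2019, pp. 3623--3628.
\bibitem{sattar} Y.~Sattar, Z.~Du, D.~A. Tarzanagh, L.~Balzano, N.~Ozay, and S.~Oymak, ``Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds,'' arXiv:2111.07018, 2021.
\bibitem{sayedana} B.~Sayedana, M.~Afshari, P.~E. Caines, and A.~Mahajan, ``Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems,'' arXiv:2112.10753.
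\bibitem{wang} S.~G.~W. Wang and H.~Tyagi, ``Learning switched non-linear dynamical systems from a single trajectory,'' arXiv:2607.23502, 2026.
\bibitem{shi} S.~Shi, O.~Mazhar, and B.~De Schutter, ``Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching,'' arXiv:2203.09862, 2022.
\bibitem{lin} H.~Lin and P.~J. Antsaklis, ``Stability and stabilizability of switched linear systems: A survey of recent results,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~2, pp. 308--322, 2009.
\bibitem{laiwei} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol.~10, no.~1, pp. 154--166, 1982.
\bibitem{nielsen} B.~Nielsen, ``Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination,'' working paper, University of Oxford, 2008.
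\bibitem{phillips} P.~C.~B. Phillips and T.~Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol.~29, no.~4, pp. 808--837, 2013.
\bibitem{khamaru} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright, ``Near-optimal inference in adaptive linear regression,'' arXiv:2107.02266.
\bibitem{lattimore} T.~Lattimore, ``A lower bound for linear and kernel regression with adaptive covariates,'' in \emph{Conference on Learning Theory}, 2023.
\bibitem{chen} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy, ``Self-normalized martingales and uniform regret bounds for linear regression,'' arXiv:2605.01628, 2026.
\bibitem{vidal} R.~Vidal, A.~Chiuso, and S.~Soatto, ``Observability and identifiability of jump linear systems,'' in \emph{IEEE Conference on Decision and Control}, 2002.
\bibitem{rotulo} M.~Rotulo, C.~De Persis, and P.~Tesi, ``Online learning of data-driven controllers for unknown switched linear systems,'' arXiv:2105.11523, 2021.
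\bibitem{hazan} E.~Hazan, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang, ``Spectral filtering for general linear dynamical systems,'' in \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{simchowitz19} M.~Simchowitz, R.~Boczar, and B.~Recht, ``Learning linear dynamical systems with semi-parametric least squares,'' in \emph{Conference on Learning Theory}, 2019, pp. 2714--2802.
\bibitem{besag} J.~Besag, ``Spatial interaction and the statistical analysis of lattice systems,'' \emph{Journal of the Royal Statistical Society B}, vol.~36, no.~2, pp. 192--236, 1974.
\bibitem{zhao} X.~Zhao, L.~Zhang, P.~Shi, and M.~Liu, ``Stability and stabilization of switched linear systems with mode-dependent average dwell time,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, no.~7, pp. 1809--1815, 2012.
\bibitem{zhai} G.~Zhai, B.~Hu, K.~Yasuda, and A.~N. Michel, ``Qualitative analysis of discrete-time switched systems,'' in \emph{American Control Conference}, 2002, pp. 1880--1885.
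\bibitem{rudelson} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electronic Communications in Probability}, vol.~18, 2013.
\bibitem{vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.
\bibitem{chow} Y.~S. Chow, ``A martingale inequality and the law of large numbers,'' \emph{Proceedings of the American Mathematical Society}, vol.~11, pp. 107--111, 1960.
\end{thebibliography}
\end{document}
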